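\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\Bl}{B_{\mathrm{loss}}}

\title{A Short Proof of the Transitivity of Linear Mode Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning averages separately trained models, which works well when no high loss barrier lies between them. Li et al.\ (KDD 2025) bound this barrier for two random two-layer ReLU networks that are linearly connected to a common anchor. We give a short, self-contained proof of their theorem, with its stated constant. The barrier along the whole path is at most the average size of one derivative. That derivative is linear in the output weights, so a single tail bound finishes the proof. The argument needs no union bound and no concentration for the hidden layer, and it removes the logarithm of the width from the result. The same tail bound applies to groups of models.
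\end{abstract}

\section{Introduction}

In federated learning (FL), a server forms a global model by averaging the parameters of local models~\cite{mcmahan}. Since the loss is not convex, the average can be worse than the models it came from. Linear mode connectivity (LMC) measures this effect by the loss barrier on the segment between two models~\cite{frankle,entezari}. Li et al.~\cite{fedgucci} base their algorithm FedGuCci on a \textbf{transitivity} principle: two models that are well connected to one anchor should be well connected to each other. Their main theorem~\cite[Theorem~3.5]{fedgucci} makes this quantitative for two-layer ReLU networks.

The difficulty is that the barrier contains both an expectation over the input $x$ and a supremum over the interpolation weight $\alpha$. The original proof fixes $x$ and $\alpha$ and splits the output error into four terms. It applies concentration to each layer and takes a union bound over six events, four of which involve a further union over neurons. The resulting event depends on $(x,\alpha)$, so passing to the barrier requires an additional argument, which is not given there.

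We reverse the order of these steps. Before estimating any probability, we replace the supremum over $\alpha$ by the integral of a derivative. The barrier is then bounded by one average of absolute values of linear forms in the output weights. By Jensen's inequality, this average obeys the same tail bound as a single linear form. This yields the following results.
\begin{itemize}
\item We prove the transitivity theorem in full, for every width and every confidence level, with one application of Markov's inequality. No concentration theorem is quoted.
\item The proof gives a sharper bound. For width $h$ and failure probability $\delta$, the factor $\log(12h/\delta)$ disappears from one term and becomes $\sqrt{\log(2/\delta)}$ in the other. Smoothness of the loss is not needed.
\item For $K$ models we obtain a bound that does not grow with $K$. We give conditions under which the group bound of~\cite{fedgucci} follows, and show that its literal statement needs a restriction.
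\end{itemize}

Section~\ref{sec:prelim} fixes notation and discusses earlier work. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. The proofs follow in the appendix.

\section{Preliminaries and Related Works}\label{sec:prelim}

\subsection{Preliminary of Federated Learning}

A model with parameters $w$ computes a function $f_w$. Its global loss is $\cL(w)=\E\,L(f_w(x),y)$, which we take to be finite. When there are $K$ clients, $\cL_i$ is the same expectation under the data of client $i$. The global data are a mixture of the clients' data, so $\cL=\sum_i\mu_i\cL_i$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Client losses play no role in the main theorem.

\subsection{Preliminary of Linear Mode Connectivity}

\begin{definition}
\textbf{Loss barrier}~\cite{entezari}. For two models $w_1,w_2$, set
\[
\Bl(w_1,w_2)=\sup_{\alpha\in[0,1]}\bigl\{\cL(\alpha w_1+(1-\alpha)w_2)-\alpha\cL(w_1)-(1-\alpha)\cL(w_2)\bigr\}.
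\]
\end{definition}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Cubes are axis-parallel and logarithms are natural. Throughout, $\epsilon>0$ and $0<\delta<1$.

\subsection{Most Related Works}

\textbf{Barrier bounds.} Entezari et al.~\cite{entezari} compare the output of an interpolated two-layer network with the interpolated outputs, at a fixed input. Ferbach et al.~\cite{ferbach} prove LMC modulo permutations and use a convex Lipschitz loss to pass from outputs to losses. B\"urgin et al.~\cite{burgin} bound the corresponding deviation of a ReLU layer for Gaussian inputs, when fixed weights dominate the trainable ones. The only proof of the transitivity theorem that we know of is the original one.

\textbf{Comparison with the original proof.} We keep three elementary ingredients from~\cite{fedgucci}, and prove each again: the reduction to outputs, the formula for the output error, and the volume comparison. We do not need the star-domain analysis in its Lemma~3.3. The derivative of the output error appears in~\cite{tna}, where its mean over inputs is estimated at a given $\alpha$ as a separate measure of connectivity. Here its integral controls the supremum.

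\textbf{Tail bounds for averages.} Lemma~\ref{lem:tail} uses standard ideas. Applying Jensen's inequality to the exponential moment of an average of dependent sums goes back to Hoeffding~\cite[Section~5]{hoeffding}. Placing the variance term inside the exponent is familiar from PAC-Bayesian analysis~\cite{catoni}.

\section{Towards a Short Proof of Transitivity}\label{sec:main}

\subsection{Transitivity of Linear Mode Connectivity}

We work in the setting of~\cite{fedgucci}.

\begin{assumption}\label{ass}
The network is $f_w(x)=v^\top\sigma(Ux)$, where $\sigma$ is the ReLU, $U\in\R^{h\times l}$ and $v\in\R^h$. The parameter $w=(U,v)$ lies in a domain $\Omega\subseteq\R^S$, with $S=hl+h$.
\begin{enumerate}
\item[(i)] For every label $y$, the function $L(\cdot,y)$ is convex and $1$-Lipschitz.
\item[(ii)] The input $x$ is uniform on $\{x\in\R^l:\|x\|<b\}$.
\item[(iii)] The anchor $w_\anc=(U_\anc,v_\anc)$ is deterministic, and $\|v_\anc\|<d_\anc$.
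\item[(iv)] The models $w_i=(U_i,v_i)$ are independent and uniform on the cube $Q\subseteq\Omega$ with center $w_\anc$ and side $d>0$.
\end{enumerate}
\end{assumption}

Independence and the inclusion $Q\subseteq\Omega$ are implicit in~\cite{fedgucci} and are used in the proof given there. As in that paper, the size of the low-loss region is measured by
\[
d_\epsilon=\operatorname{vol}\{w\in\Omega:\cL(w)<\epsilon\}^{1/S}.
\]
The next lemma is the only tail bound we need.

\begin{lemma}\label{lem:tail}
Let $V$ be uniform on a cube in $\R^n$ with center $V_0$ and side $d$. Let $a\in\R^n$ be a random vector independent of $V$, with $\E\|a\|^2\le m^2$ for some $m>0$. Then, with probability at least $1-\delta$ over $V$,
\[
\E_a|\langle V,a\rangle|\le m\Bigl(\|V_0\|+d\sqrt{\log(2/\delta)/6}\Bigr).
\]
\end{lemma}

\begin{remark}
The average over $a$ is inside the event. In our application, $a$ encodes both the input and the position on the path, so one event controls the entire barrier.
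\end{remark}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\Bl(w_1,w_2)\le\sqrt h\,b\,d\Bigl(d_\anc+d\sqrt{\log(2/\delta)/12}\Bigr).
\end{equation}
Suppose also that, with probability at least $1-\delta$, we have $\sup_{\alpha\in[0,1]}\cL(\alpha w_\anc+(1-\alpha)w_i)<\epsilon$ for $i=1,2$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Bl(w_1,w_2)\le\frac{\sqrt{2h}\,b}{2(1-\delta)^{2/(hl+h)}}\,d_\epsilon(d_\epsilon+d_\anc)\log(12h/\delta).
\end{equation}
\end{theorem}

The second assertion is Theorem~3.5 of~\cite{fedgucci}. The lemma and the theorem are proved in Appendix~\ref{app:proof}. Proposition~\ref{prop:inputs} shows that~\eqref{eq:main} also holds for non-uniform inputs, such as a finite dataset.

\subsection{Transitivity of Group Connectivity}

The same lemma applies to $K\ge2$ models. Both definitions below are from~\cite{fedgucci}.

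\begin{definition}
\textbf{Group barrier.} With $\bar w=\frac1K\sum_iw_i$, set $\Bl(\{w_i\}_{i=1}^K)=\cL(\bar w)-\frac1K\sum_i\cL(w_i)$.
\end{definition}

\begin{definition}
\textbf{Heterogeneity.} Fix a minimizer $w^*$ of $\cL$, and let $w_i^*$ be a minimizer of $\cL_i$ nearest to it. Set $\Gamma=\max_i\|w_i^*-w^*\|$.
\end{definition}

In~\cite{fedgucci} the loss $\cL$ is assumed to be $\gamma$-smooth. We use only that $\gamma\Gamma^2\ge0$.

\begin{theorem}\label{thm:group}
Under Assumption~\ref{ass}, with probability at least $1-\delta$,
\begin{equation}\label{eq:groupsharp}
\Bl(\{w_i\}_{i=1}^K)\le\frac{\sqrt h\,b\,d}{2}\Bigl(d_\anc+d\sqrt{\log(2/\delta)/(6K)}\Bigr).
\end{equation}
Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] $\cL(w_1)<\epsilon+\gamma\Gamma^2$ with probability at least $1-\delta$;
\item[(b)] $\delta\le1/2$ and, with probability at least $1-\delta$, all clients $i$ satisfy
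\begin{equation}\label{eq:client}
\sup_{\alpha\in[0,1]}\cL_i(\alpha w_\anc+(1-\alpha)w_i)<\epsilon.
\end{equation}
\end{enumerate}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:group}
\Bl(\{w_i\}_{i=1}^K)\le\frac{\sqrt{2h}\,b}{2(1-\delta)^{2/(hl+h)}}\,d_{\epsilon+\gamma\Gamma^2}(d_{\epsilon+\gamma\Gamma^2}+d_\anc)\log(4hK^2/\delta).
\end{equation}
\end{theorem}

Theorem~3.8 of~\cite{fedgucci} asserts~\eqref{eq:group} under hypothesis~\eqref{eq:client}, with no restriction on $\delta$. Its proof uses that hypothesis with $\cL$ in place of $\cL_i$. Read in that way, the statement follows from case~(a) for every $\delta$. Read literally, as a joint event for the client losses, it is case~(b) when $\delta\le1/2$. We do not claim the literal statement for larger $\delta$, and Proposition~\ref{prop:counter} shows that it can fail at $\delta=4/5$. This issue does not affect Theorem~\ref{thm:main}.

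\section{Conclusion}\label{sec:conclusion}

The transitivity theorem follows from integrating one derivative along the path and applying one tail bound to the output weights. Connectivity to the anchor enters only at the end, where it bounds the side of the sampling cube. Like the original theorem, our result concerns independent random perturbations of the anchor and does not describe models produced by training.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Appendix~\ref{app:proof} proves the results of Section~\ref{sec:main}. Appendix~\ref{app:more} contains two complements, which those proofs do not use.

\section{Proof}\label{app:proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tail}}]
Put $\xi=V-V_0$ and $Y=\E_a|\langle\xi,a\rangle|$. Comparing power series gives $\sinh(u)/u\le e^{u^2/6}$. Hence, for every fixed $\theta\in\R^n$,
\begin{equation}\label{eq:mgf}
\E\,e^{\langle\xi,\theta\rangle}=\prod_j\frac{\sinh(d\theta_j/2)}{d\theta_j/2}\le e^{d^2\|\theta\|^2/24}.
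\end{equation}
For $\lambda>0$, Jensen's inequality and $e^{|u|}\le e^u+e^{-u}$ now give
\[
\E_\xi\,e^{\lambda Y-\lambda^2d^2m^2/24}\le\E_a\E_\xi\,e^{\lambda|\langle\xi,a\rangle|-\lambda^2d^2\|a\|^2/24}\le2.
\]
Choose $\lambda$ so that $\lambda^2d^2m^2/24=\log(2/\delta)$. By Markov's inequality, with probability at least $1-\delta$ we have $Y\le2\log(2/\delta)/\lambda=md\sqrt{\log(2/\delta)/6}$. It remains to add $\E_a|\langle V_0,a\rangle|\le m\|V_0\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Step 1: replace the supremum by an average.} For an input $x$, let $s(t)=\sigma\bigl((tU_1+(1-t)U_2)x\bigr)$ and
\begin{align*}
z_x(t)&=f_{tw_1+(1-t)w_2}(x)-tf_{w_1}(x)-(1-t)f_{w_2}(x)\\
&=t\,v_1^\top\bigl(s(t)-s(1)\bigr)+(1-t)\,v_2^\top\bigl(s(t)-s(0)\bigr).
\end{align*}
By convexity of $L(\cdot,y)$, the loss of the interpolated outputs is at most the interpolated loss. The Lipschitz property then gives $\Bl(w_1,w_2)\le\sup_\alpha\E_x|z_x(\alpha)|$. The function $z_x$ is continuous, piecewise quadratic, and zero at $0$ and $1$, so $2z_x(\alpha)=\int_0^\alpha z_x'-\int_\alpha^1z_x'$. Thus, with $t$ uniform on $[0,1]$ and independent of $x$,
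\begin{equation}\label{eq:average}
\Bl(w_1,w_2)\le\tfrac12\,\E_{x,t}|z_x'(t)|.
\end{equation}

\emph{Step 2: apply the tail bound.} Condition on $U_1,U_2$. For each $x$ and all but finitely many $t$, we have $z_x'(t)=\langle V,a\rangle$, where $V=(v_1,v_2)$ and
\[
a=\bigl(\,s(t)-s(1)+t\,s'(t),\ \ s(0)-s(t)+(1-t)\,s'(t)\,\bigr).
\]
The curve $s$ is Lipschitz with constant $r=\|(U_1-U_2)x\|$, so each half of $a$ has norm at most $(1-t)r+tr=r$. By symmetry of the ball, $\E\,xx^\top=(\E\|x\|^2/l)\,I$. The entries of $U_1-U_2$ lie in $[-d,d]$, and therefore
\[
\E_{x,t}\|a\|^2\le2\,\E_xr^2\le\frac{2b^2}{l}\|U_1-U_2\|_F^2\le2hb^2d^2.
\]
The vector $a$ does not involve $V$. Apply Lemma~\ref{lem:tail} to~\eqref{eq:average}, with $m=\sqrt{2h}\,bd$ and $\|V_0\|\le\sqrt2\,d_\anc$. This gives~\eqref{eq:sharp} with probability at least $1-\delta$ for every $U_1,U_2$, and hence unconditionally.

\emph{Step 3: compare volumes.} The connectivity hypothesis at $\alpha=0$ says that $\cL<\epsilon$ on at least a fraction $1-\delta$ of $Q$. So $(1-\delta)d^S\le d_\epsilon^S$, which implies
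\[
d(d+d_\anc)\le(1-\delta)^{-2/S}\,d_\epsilon(d_\epsilon+d_\anc).
\]
Put $\Lambda=\log(12h/\delta)>2$. Both $1$ and $\sqrt{\log(2/\delta)}$ are at most $\sqrt\Lambda\le\Lambda/\sqrt2$. The right side of~\eqref{eq:sharp} is therefore at most $\sqrt{h/2}\,b\,d(d+d_\anc)\Lambda$, and~\eqref{eq:main} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:group}}]
Condition on $U_1,\dots,U_K$, and let $\bar U$ be their mean. Put $V=(v_i)_{i=1}^K$ and $a=\frac1K\bigl(\sigma(\bar Ux)-\sigma(U_ix)\bigr)_{i=1}^K$. As in Step~1, convexity and the Lipschitz property give
\[
\Bl(\{w_i\}_{i=1}^K)\le\E_x\Bigl|f_{\bar w}(x)-\frac1K\sum_if_{w_i}(x)\Bigr|=\E_x|\langle V,a\rangle|.
\]
Since the mean minimizes the sum of squared distances,
\[
\E_x\|a\|^2\le\frac{b^2}{lK^2}\sum_i\|U_i-\bar U\|_F^2\le\frac{b^2}{lK^2}\sum_i\|U_i-U_\anc\|_F^2\le\frac{hb^2d^2}{4K}.
\]
Lemma~\ref{lem:tail}, with $\|V_0\|\le\sqrt K\,d_\anc$, gives~\eqref{eq:groupsharp}.

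Let $D=(1-\delta)^{-1/S}d_{\epsilon+\gamma\Gamma^2}$. In case~(a), comparing volumes gives $d\le D$. In case~(b), let $p_i$ be the fraction of $Q$ on which $\cL_i<\epsilon$. Independence gives $\prod_ip_i\ge1/2$, so
\[
\sum_i(1-p_i)\le-\sum_i\log p_i\le\log2<3/4.
\]
Hence all the $\cL_i$, and with them $\cL$, are below $\epsilon$ on at least a quarter of $Q$. Since $S\ge2$, we get $d\le4^{1/S}d_\epsilon\le2D$.

In both cases, the right side of~\eqref{eq:groupsharp} is at most $\sqrt h\,bD\bigl(d_\anc+D\sqrt{\log(2/\delta)}\bigr)$. Now~\eqref{eq:group} follows as in Step~3, with $\Lambda=\log(4hK^2/\delta)>2$.
\end{proof}

\section{More Results}\label{app:more}

\textbf{Other input distributions.} Uniformity of $x$ was used only to bound $\E_xr^2$. It can be dropped at the cost of one more tail bound.

\begin{proposition}\label{prop:inputs}
The second assertion of Theorem~\ref{thm:main} holds for any fixed input distribution with $\|x\|\le b$.
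\end{proposition}

\begin{proof}
Fix $x$ and a coordinate $\zeta$ of $(U_1-U_2)x$. By~\eqref{eq:mgf}, $\E\,e^{\lambda\zeta}\le e^{\lambda^2b^2d^2/12}$ for all real $\lambda$. We use the standard Gaussian linearization: put $\lambda=\sqrt3\,g/(bd)$ and average over $g\sim N(0,1)$. This gives $\E\,e^{3\zeta^2/(2b^2d^2)}\le\E\,e^{g^2/4}=\sqrt2$. Jensen's inequality over $x$ and the $h$ coordinates yields
\[
\E_{U_1,U_2}\exp\Bigl(\frac{3\,\E_xr^2}{2hb^2d^2}\Bigr)\le\sqrt2.
\]
So $\E_xr^2\le hb^2d^2\Lambda$ with probability at least $1-\delta/2$, where $\Lambda=\log(12h/\delta)$. On this event, run Step~2 with $m=\sqrt{2h\Lambda}\,bd$ and failure probability $\delta/2$. With probability at least $1-\delta$,
\[
\Bl(w_1,w_2)\le\sqrt{h\Lambda}\,bd\bigl(d_\anc+d\sqrt{\Lambda/12}\bigr)\le\sqrt{h/2}\,b\,d(d+d_\anc)\Lambda.
\]
The volume comparison of Step~3 finishes the proof.
\end{proof}

\textbf{A restriction is needed in case~(b).} Two clients can each have a large low-loss region while the two regions barely overlap.

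\begin{proposition}\label{prop:counter}
There is an instance of Assumption~\ref{ass} with $K=2$, $\Gamma=0$, and losses having Lipschitz gradients on $\Omega=Q$, in which~\eqref{eq:client} holds jointly for both clients with probability at least $1/5$, but~\eqref{eq:group} with $\delta=4/5$ fails with probability at least $0.99$.
\end{proposition}

\begin{proof}
\emph{A test function.} Let $T$ be the sum of two independent uniform variables on $[-1,1]$, and let $\bar T$ be the mean of two independent copies of $T$. On $[0,0.6]$, the density $\sigma(2t-u)/(4t^2)$ of $tT$ is convex in $u$ for each $t>0$, whereas the density $\frac23-u^2+\frac12u^3$ of $\bar T$ is strictly concave. Take a nonnegative tent function $\psi$ with support $[0.2,0.4]$, and set $\phi(u)=2\psi(u)-\psi(u-0.2)-\psi(u+0.2)$. Moving the second difference onto the densities and rescaling $\psi$, we obtain
\[
\E\,\phi(tT)\le0\quad(0\le t\le1),\qquad\E\,\phi(\bar T)=3.
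\]
Write $\phi$ as a finite sum $\phi(u)=\sum_kc_k\sigma(u-\beta_k)$ with $\beta_k\in[0,0.6]$.

\emph{The anchor.} Let $l=b=d=2$. For each $k$, the anchor has $n$ neurons with input weights $(3,-3-\beta_k)$ and output weight $c_k$. It has one extra neuron with input weights $(-3,0)$ and output weight $0$. Throughout $Q$, the extra neuron is inactive near $x_0=(1,1)$, and it is the only active neuron on a small disc $R_1$ around $(-1,0)$.

As $n\to\infty$, the law of large numbers shows that $f_w(x_0)/n$ tends in probability to $\E\,\phi(tT)$ at $w=w_\anc+t(w_i-w_\anc)$, and to $3$ at $w=\bar w$. Moreover, $f_w(x)/n$ is Lipschitz in $x$ and $t$, with constants independent of $n$. Using a finite grid in $t$, we can therefore fix a small disc $R_0$ around $x_0$ and a large $n$ so that the following event $G$ has probability at least $0.99$: on $R_0$, we have $f_{\bar w}\ge2n$, and $f_w\le n$ for every $w$ on either segment $[w_\anc,w_i]$.

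\emph{The losses.} Let $H(u)=\int_0^u\min\{1,\sigma(q)\}\,dq$. For labels $y=(y_1,y_2)$ with $|y_1|\le1$, put $L(z,y)=H(y_1z-y_2)$. This loss is nonnegative, convex and $1$-Lipschitz. Both clients have uniform inputs and use the label $(1,n)$ on $R_0$. On $R_1$, client~1 uses $(\eta,0)$ and client~2 uses $(-\eta,0)$, where $0<\eta\le1$. Elsewhere both use $(0,0)$. Let $\cL=(\cL_1+\cL_2)/2$. Both client losses vanish at the anchor, so $\Gamma=0$.

In the gradient $\nabla\cL_i=\E[y_1H'(y_1f_w-y_2)\nabla_wf_w]$, every factor is bounded and Lipschitz on $Q$, except the indicators $\mathbf 1\{u^\top x>0\}$ for the rows $u$ of $U$. For rows $u,u'$, these indicators differ with probability $\angle(u,u')/\pi$. This is $O(\|u-u'\|)$, because all rows have norm at least $2$ on $Q$. So the gradients are Lipschitz.

\emph{Failure of the bound.} Suppose that $G$ occurs and that the extra output weight is negative in $w_1$ and positive in $w_2$. Then each $\cL_i$ vanishes on $[w_\anc,w_i]$. Thus~\eqref{eq:client} holds for both clients and every $\epsilon>0$, with probability at least $1/4-0.01>1/5$.

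Put $c=\frac12H(n)\,\mathbb P(x\in R_0)>0$, and choose $\eta$ so small that $\eta|f_w(x)|\le c$ on $Q\times R_1$. On $G$, we have $\cL(\bar w)\ge2c$ and $\cL(w_i)\le c$, so the group barrier is at least $c$. On the other hand, $\cL(w)>0$ whenever the extra output weight is nonzero. Hence $d_\epsilon\to0$ as $\epsilon\to0$, and for small $\epsilon$ the right side of~\eqref{eq:group} is less than $c$.
\end{proof}

\end{document}
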